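# Expressiveness of Deep Forests Whose Leaves Are Fitted to the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep forest is a cascade of decision trees in which each layer reads the predictions of the previous one. Lyu, Wu, Zheng and Ye showed that such cascades can be exponentially smaller than trees and forests, using leaf labels chosen by hand. In a trained cascade only the splits are chosen, and every leaf reports the majority label or the class frequency of its data. We ask how much expressiveness survives this constraint. With majority labels the advantage can vanish: parity under any fixed class imbalance needs exponential size at every depth and width. With class frequencies rounded to logarithmically many bits, the loss is only polynomial: for every concept and every distribution, fitted deep forests approach the accuracy of any Boolean circuit. This simulation can require nearly linear depth where hand-chosen labels need logarithmic depth.

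## 1 Introduction

Deep forests [13] build a deep model from decision trees. There is no backpropagation. Each layer is trained to predict the label, and its predictions are appended to the input of the next layer. A hidden feature of a deep forest is therefore always an estimate of the label, whereas a hidden unit of a neural network may hold any intermediate result.

Lyu, Wu, Zheng and Ye [8] began the study of the approximation complexity of these models. They express parity on $[p]^n$ by a cascade of size $10pn$, while trees and forests need size $\Omega(p^n)$. Their cascade stores partial parities in its leaves as pseudo labels. On the uniform Boolean cube, however, a leaf that ignores one coordinate is exactly balanced, so the data give no reason to prefer those labels. This suggests the following question.

> *What can a deep forest express if we may choose all of its splits, but the data determine all of its leaves?*

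The question concerns representation. A lower bound applies to every splitting rule, however much computation it uses. For an upper bound, the difficulty is that a feature can only sort leaves by their class frequencies, and the gates of a computation have no reason to respect that order.

**Contributions.** We consider deep forests whose leaves report class frequencies rounded to $q$ levels. Let $d=n\lceil\log_2p\rceil$.

- **Class frequencies are universal.** For every concept, distribution and circuit of size $s$, a fitted deep forest of size $s^2(d/\delta)^{O(1)}$ has error at most $\delta$ above that of the circuit. Features with $O(\log(d/\delta))$ bits suffice, and no weak learning assumption is made (Theorem 1).
- **Majority labels are not.** If $q=2$, parity needs size $\Omega(2^n)$ under distributions arbitrarily close to uniform. More generally, error $\epsilon$ at subexponential size requires $q=\Omega(1/\epsilon)$ (Theorem 2).
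- **Depth is necessary.** Fitted deep forests with polynomial size and polynomially many levels need depth $\Omega(n/\log n)$ for parity (Theorem 3).

**Organization.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results and explains their proofs. Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Related work

The closest work is [8], which compares tree-based models with unconstrained leaves. Fitted features appear in statistical analyses of deep forests. Arnould, Boyer and Scornet [1] study two stacked trees that pass a leaf mean, and Lyu, He and Zhou [7] prove consistency rates for two-layer forests. These papers do not ask which functions have small fitted cascades. As in [8, 11], we let each tree pass its own output to the next layer.

Boosting with branching programs [10] and level-set boosting [3] repeatedly split sets and merge those with similar class frequencies. Recent work feeds the current prediction to the next learner as a feature [4]. Our basic operation is the same kind of merge. The accuracy guarantees in [3, 10] assume that a weak learner finds an advantage on the current level sets. They give no polynomial bound for parity, where every small tree has exponentially small advantage. Malach and Shalev-Shwartz [9] ask a related question for neural networks, namely whether depth helps training only when shallow models are already good.

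Networks of predictors are also studied in social learning. Kearns, Roth and Ryu [6] show that long chains of regressors compete with linear combinations of their hypotheses, and that depth is necessary for this. Hązła et al. [5] build logical gadgets from Bayesian agents, with signal distributions designed for the purpose. In our setting the distribution is arbitrary, so the gadgets have to be found inside it. The mechanism behind Theorem 2 resembles herding with binary actions [2].

## 3 Preliminaries

Let $\mathcal X=[p]^n$ with $p\ge2$, let $c:\mathcal X\to\{0,1\}$ be a concept, and let $\mathcal D$ be a distribution on $\mathcal X$. Write $\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. The *mean* of a set $A$ is $\mu(A)=\Pr[c(x)=1\mid x\in A]$, taken to be $0$ if $\mathcal D(A)=0$. We identify a leaf with the set of inputs that reach it.

**Definition 1.** Let $q\ge2$ be an integer. A *$q$-fitted deep forest* is a sequence of layers of binary decision trees with the following properties.

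1. Each split compares a threshold with a coordinate of $x$ or with the output of a tree in the previous layer.
2. In every layer but the last, a leaf $\Lambda$ outputs $\min\{\lfloor q\mu(\Lambda)\rfloor,q-1\}$.
3. The last layer is one tree, whose leaf $\Lambda$ outputs $1$ if $\mu(\Lambda)\ge1/2$ and $0$ otherwise.

The *size* is the total number of leaves, the *depth* is the number of layers, and the *width* is the largest number of trees in a layer.

For $q=2$, every leaf outputs its majority label. We denote the class of $q$-fitted deep forests by $\mathcal H_q$. It depends on $c$ and $\mathcal D$.

Following [8], $\mathcal C(\mathcal H,c,\mathcal D,\epsilon)$ is the least size of a member of $\mathcal H$ with error at most $\epsilon$. The classes $\mathcal H_{\rm T}$, $\mathcal H_{\rm F}$ and $\mathcal H_{\rm DT}$ consist of trees, majority-vote forests and deep trees (cascades of width one), all with freely chosen binary leaf labels. Size in [8] counts parameters, which changes it by a factor of at most three.

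A *half-space* is a set $\{x:x_i\le v\}$ or its complement. A *circuit* has indicators of half-spaces as inputs and uses NOT gates and binary AND gates. Its size counts inputs and gates.

For $t\in[0,1]$, define
$$\nu_t(A)=\sum_{x\in A}\mathcal D(x)\,(c(x)-t)=\mathcal D(A)\,(\mu(A)-t).$$
This quantity is additive in $A$ and nonincreasing in $t$. It satisfies $|\nu_t(A)|\le\mathcal D(A)$ and $|\nu_t(A)-\nu_u(A)|=|t-u|\,\mathcal D(A)$. A set of positive mass is *$t$-positive* if $\nu_t(A)\ge0$, and *$t$-negative* otherwise. We put $\gamma=1/q$ and call $\gamma,2\gamma,\dots,1-\gamma$ the *grid points*.

## 4 Main results

Section 4.1 develops the tools for computing with fitted leaves. Section 4.2 gives the simulation theorem. Sections 4.3 and 4.4 show that it needs both precision and depth.

### 4.1 Computing with Simpson reversals

In the upper bounds we discard all inputs outside the support of $\mathcal D$.

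We define *available* sets inductively. Half-spaces are available, and so are complements of available sets. Given a tree whose splits test membership in available sets, and a grid point $t$, the union of the $t$-positive leaves becomes available. We call this operation a *cut at $t$*. Its *cost* is the number of nonempty leaves. A sequence of cuts *produces* a tree if it makes all splits of that tree available.

**Lemma 1.** If cuts of total cost at most $S$ produce a tree $T$ with at most $S$ nonempty leaves, then $T$ is the last layer of a $q$-fitted deep forest of size $O(S^2)$.

Fix a binary tree of depth at most $d$ that repeatedly halves coordinate ranges until it reaches single points. We call its nodes *cells*. To work *inside a cell $B$* means to condition $\mathcal D$ on $B$ and intersect all sets with $B$. Means are unchanged by this. A tree can isolate $B$ using at most $2n$ further leaves, so costs inside $B$ are true costs up to a factor $2n+1$.

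The following configuration is a form of Simpson's paradox [12]. A negative set contains a positive part, a positive set contains a negative part, and both parts can be identified.

**Definition 2.** Inside a cell $B$, a *reversal of strength $b>0$* consists of a grid point $t$ and available sets $Z,F,G$. Writing
$$W=B\setminus Z,\qquad H=(Z\cap G)\setminus F,\qquad L=(Z\cap F)\setminus G,$$
we require:

- (R1) $Z\cap F$ is $t$-positive and $Z\setminus F$ is $t$-negative;
- (R2) $\nu_t(H)\ge b$ and $\nu_t(L)\le-b$;
- (R3) $\nu_t(W\cap G)\ge b$ and $\nu_t(W\setminus G)\le-b$.

The *minority mass* of a leaf $\Lambda$ is $\mathcal D(\Lambda)\min\{\mu(\Lambda),1-\mu(\Lambda)\}$. A tree on a set $W$ *resolves* a circuit $g$ if the leaves on which $g$ is not constant have total minority mass at most $\gamma\mathcal D(W)$. Refining the leaves preserves this property.

**Lemma 2.** Suppose a cell has a reversal of strength $b\ge10\gamma$. Let $g$ be a circuit of size $s$, and put $r=20d/b$. Inside the cell, cuts of total cost $O(r^3+rs)$ produce a tree with at most $2r$ leaves that resolves $g$ on $W$.

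The reason is that a set of small mass becomes positive when it shares a leaf with $H$, and negative when it shares a leaf with $L$, whatever its own labels are. By (R1), we can also place $H$ and $L$ on either side of a feature. Together these facts give logical gates on any light piece of $W$. The harder part is to bring a light piece into a leaf with $H$ while keeping the rest of $W$ out. We do this for one piece after another, moving each through the order of means in small steps.

Reversals can be built from weaker objects. A *$\rho$-witness* for a cell $M$ is an available set $A$ with $\nu_{\mu(M)}(M\cap A)\ge\rho\,\mathcal D(M)/2$.

**Lemma 3.** Inside a cell $B$, suppose that $2d+2$ disjoint cells have $\rho$-witnesses, each has mass at least $\xi$, and their means differ by at most $\rho/4$. Put $b=\rho\xi/8$ and assume $b\ge10\gamma$. Then cuts of total cost $O(d)$ yield two reversals of strength $b$ whose sets $W$ partition $B$.

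### 4.2 Class frequencies are as powerful as free labels

**Theorem 1.** There is an absolute constant $C_0$ with the following property. For any concept $c$, distribution $\mathcal D$, circuit $g$ of size $s$, $\delta\in(0,1)$ and integer $q\ge C_0d^{11}/\delta^7$, there is a $q$-fitted deep forest $h$ with
$$\operatorname{err}(h)\le\operatorname{err}(g)+\delta\qquad\text{and}\qquad\operatorname{size}(h)\le C_0\,s^2(d/\delta)^{C_0}.$$

The circuit need not compute $c$, and its gates need not be correlated with $c$. The required precision depends on neither the circuit nor the distribution.

A tree, forest or deep tree of size $S$ has a circuit of size $O(S)$. For a forest that breaks ties at random, one of the two constant tie rules is at least as accurate. Hence, for $q$ as above and $\mathcal H\in\{\mathcal H_{\rm T},\mathcal H_{\rm F},\mathcal H_{\rm DT}\}$,
$$\mathcal C(\mathcal H_q,c,\mathcal D,\epsilon+\delta)\le \operatorname{poly}(d/\delta)\cdot\mathcal C(\mathcal H,c,\mathcal D,\epsilon)^2 .$$

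The proof first descends through cells on which $g$ is correlated with $c$, until it reaches cells where a small ordinary tree finds a witness. These cells may have exponentially small mass. Their witnesses give reversals, which let us evaluate $g$ on a larger cell. The values of $g$ provide witnesses at the larger scale, with the same relative strength as before. Since the strength does not decay, at most $d$ rounds reach the whole space.

Theorem 1 also applies when the leaves are fitted on a training sample, by taking $\mathcal D$ to be the empirical distribution. The size bound $S$ does not depend on the sample size, and there are $2^{O(S\log(Snpq))}$ cascades of that size with $q$-valued outputs. By Hoeffding's inequality and a union bound, $O((S\log(Snpq)+\log(1/\beta))/\delta^2)$ examples give test error at most $\operatorname{err}(g)+3\delta$ with probability at least $1-\beta$.

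### 4.3 Majority labels can make depth powerless

In this subsection and the next, $\mathcal X=\{1,2\}^n$ and $c$ is the parity function. Let $\mathcal D_\pi$ give mass $\pi$ to the class $c=1$ and be uniform within each class.

**Theorem 2.** If $0<\pi<1/q$, every $q$-fitted deep forest of size $S$ for $(c,\mathcal D_\pi)$ has error at least $\pi(1-S/2^{n-1})$.

For example,
$$\mathcal C(\mathcal H_2,c,\mathcal D_{0.49},1/4)\ge2^n/5,$$
while the deep tree of [8] is exact with size $O(n)$. The same phenomenon occurs for every $\pi<1/2$ close to $1/2$. With Theorem 1, this separates majority labels from class frequencies exponentially. Taking $\pi=2\epsilon$ shows that error $\epsilon$ needs size at least $2^{n-2}$ whenever $q\le1/(3\epsilon)$.

The proof shows that no feature ever distinguishes two inputs of the majority class. As a result, inputs of the minority class can only be recognized one leaf at a time.

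### 4.4 Width and tree size cannot replace depth

**Theorem 3.** Let $q\ge2$ and $\pi=(\lfloor(q-1)/2\rfloor+\tfrac12)/q$. Suppose a $q$-fitted deep forest for $(c,\mathcal D_\pi)$ has depth $D$, width $w$, at most $\ell$ leaves per tree, and error at most $1/8$. Then
$$\ell\,(1+2qw)^{D-1}\ge2^{n-5}.$$

For odd $q$ this distribution is uniform. If $q$, $w$ and $\ell$ are polynomial in $n$, then $D=\Omega(n/\log n)$, although free labels compute parity with linear size and $\lceil\log_2n\rceil$ layers. If $q$ and $w$ are constant, then $D=\Omega(n)$ even for $\ell=2^{\lceil n/2\rceil+1}$, although two free trees of that size suffice.

The proof shows that the region where features carry information grows by a factor of at most about $qw$ per layer. Some gradual growth like that in Theorem 1 is therefore unavoidable. The proofs of Theorems 2 and 3 remain valid if trees may also read arbitrary functions of earlier outputs, such as averages or votes.

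## 5 Conclusion

The cost of requiring every hidden feature to predict the label depends on what is passed between layers. Majority labels can cost an exponential factor. Class frequencies of logarithmic precision cost only a polynomial, provided the forest is deep enough.

Theorem 1 is an existence result. Its splits are chosen with knowledge of the circuit, it says nothing about greedy splitting, and its exponents are not optimized. We do not know whether constant width suffices to simulate deep trees, whether $q$ can be independent of $n$, or whether the theorem extends to labels that are not a function of the input.

## Appendix A. Complete proofs for Section 4.1

For a cell $B$ and $\lambda\in(0,1)$, let $\mathcal P_\lambda(B)$ be the partition of $B$ into the maximal cells that are single points or have mass at most $\lambda\mathcal D(B)$. At each depth, at most $1/\lambda$ cells are divided further. Hence
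$$|\mathcal P_\lambda(B)|\le d/\lambda+1\le2d/\lambda .$$

### A.1 Proof of Lemma 1

Remove every split with an empty side, and perform one cut per layer. For a grid point $t$, the output of a tree is at least $qt$ exactly on its $t$-positive leaves. The next layer can therefore test membership in the resulting set $A$.

To keep $A$ for later use, add a one-split tree on $A$ to each later layer. The set $A$ is a union of $t$-positive leaves, and its complement is a union of $t$-negative leaves. So the output of this tree is again at least $qt$ exactly on $A$.

There are at most $S$ layers with $O(S)$ leaves each, followed by $T$. ∎

In [8], a tree may have at most twice as many splits as it has input features. We can meet this restriction within size $O(S^2)$ by prepending a layer and adding $S$ one-leaf trees to every layer but the last.

### A.2 Proof of Lemma 2

We work inside the cell $B$, so $\mathcal D(B)=1$. A *trace* is the intersection of $W$ with an available set.

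**Step 1: choosing the signs of $H$ and $L$.** Put $Z_+=Z\cap F\cap G$ and $Z_-=Z\setminus(F\cup G)$. Then $Z\cap F=Z_+\cup L$ and $Z\setminus F=Z_-\cup H$. By (R1) and (R2), $Z_+$ is $t$-positive and $Z_-$ is $t$-negative.

Splitting $Z$ by $F$ puts $L$ in a positive leaf and $H$ in a negative leaf. Splitting either leaf further by $G$ reverses the sign received by $L$ or $H$, respectively. Consequently, if $Y$ is a $t$-positive trace and $W\setminus Y$ is $t$-negative, then
$$\langle Y,J\rangle:=Y\cup Z_+\cup J$$
becomes available at cost $O(1)$, for each $J\in\{\varnothing,H,L,H\cup L\}$.

**Step 2: pieces.** The *pieces* are the nonempty intersections of $W\cap G$ and $W\setminus G$ with members of $\mathcal P_{b/5}(B)$. There are at most $r$ of them, and they are the leaves of a tree $\Pi$ on $W$ with available splits. A piece is *mixed* if its mean lies in $[\gamma,1-\gamma)$. Single points have mean $0$ or $1$, so every mixed piece has mass at most $b/5$.

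For a grid point $\tau$, let $W_\tau$ be the union of the $\tau$-positive pieces. One cut of $\Pi$ makes it a trace. Since $W\cap G$ and $W\setminus G$ are unions of pieces, (R3) gives
$$\nu_\tau(W_\tau)\ge b\quad(\tau\le t),\qquad\nu_\tau(W\setminus W_\tau)\le-b\quad(\tau\ge t).\tag{1}$$
In particular, Step 1 applies to every trace that differs from $W_t$ by a set of mass at most $b/5$.

**Step 3: moving one piece.** We make $W_t\,\triangle\,U$ a trace for every mixed piece $U$, at total cost $O(r^3)$.

First consider the $t$-negative mixed pieces. Choose grid points $\gamma=u_0<\dots<u_k=t$ with gaps at most $b/5$ and $k=O(1/b)$. Call such a piece $V$ *done* once we have made $W_t\cup V$ a trace. Let $Q$ be the union of all $t$-negative pieces that are not done.

By Step 1, we may assume that $\langle W_t,L\rangle$ is available, as is $\langle W_t\cup V,L\rangle$ for each done $V$. The intersection of the complements of these sets is
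$$Q\cup H\cup Z_-.\tag{2}$$

*Claim.* Let $\sigma\le\tau\le t$ be grid points with $\tau-\sigma\le b/5$, and suppose every piece in $Q$ is $\tau$-negative. Let $R$ be a nonempty union of pieces such that
$$Q\cap W_\sigma\subseteq R\subseteq Q,\qquad\nu_\tau(R)\ge-b/5,\qquad W_\sigma\cup R\text{ is a trace}.$$
Then $W_\tau\cup R'$ becomes a trace at cost $O(r)$. Here $R'=R$ if $R$ is one piece, and otherwise $R'$ is a nonempty proper subunion of the pieces of $R$.

*Proof of the claim.* All pieces in $R$ are $\tau$-negative, so every subunion of $R$ has $\nu_\tau\ge-b/5$.

Cut at $\sigma$ the tree with leaves
$$W_\sigma\cup R,\quad W\setminus(W_\sigma\cup R),\quad Z_+,\quad Z_-,\quad H,\quad L .$$
By (1), the first leaf has $\nu_\sigma\ge4b/5$. The second is a union of $\sigma$-negative pieces. The leaf $H$ has $\nu_\sigma(H)\ge b$. Intersecting the resulting set with (2) therefore gives $R\cup C$, where $C=H\cup Z_-$ if $Z_-$ is $\sigma$-positive and $C=H$ otherwise. In both cases $\nu_\sigma(C)\ge b$, so $\nu_\tau(C)\ge4b/5$.

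Thus $R\cup C$ is an intersection of available sets, none of which divides a piece or one of the four parts of $Z$.

If $R$ is one piece, put $K=B$. Otherwise, consider the split at the lowest common ancestor in $\Pi$ of the pieces of $R$. It divides none of these pieces and has some on each side. Let $K$ be a side with $\nu_\tau(C\cap K)\ge2b/5$. In either case put $R'=R\cap K$.

Build a tree that tests the sets defining $R\cup C$ in turn and then tests $K$, so that $(R\cup C)\cap K$ is a leaf. On every other branch, split by $Z$ and follow $\Pi$ on the side $W$. Each piece outside $R'$ is then a leaf, and there are $O(r)$ nonempty leaves. Finally,
$$\nu_\tau\big((R\cup C)\cap K\big)\ge-b/5+2b/5>0 .$$
The cut at $\tau$ therefore has trace $W_\tau\cup R'$. This proves the claim.

While $Q$ contains a mixed piece, let $[u_j,u_{j+1})$ be the highest interval containing the mean of a piece in $Q$, and proceed as follows.

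1. Put $R=Q\cap W_{u_j}$. Then $W_{u_j}\cup R=W_{u_j}$ is a trace, and $\nu_{u_{j+1}}(R)\ge-(u_{j+1}-u_j)\ge-b/5$. Apply the claim with $(\sigma,\tau)=(u_j,u_{j+1})$.
2. Apply the claim repeatedly with $\sigma=\tau=u_{j+1}$, each time to the previous $R'$, until a single piece $U$ remains. The hypotheses hold because $Q\cap W_{u_{j+1}}=\varnothing$.
3. Apply the claim with $R=U$ and $(\sigma,\tau)=(u_i,u_{i+1})$ for $i=j+1,\dots,k-1$. Here $\nu_\tau(U)\ge-b/5$ because $U$ is mixed.

Now $U$ is done, after $O(r)$ applications of the claim. Handling all pieces costs $O(r^3)$.

For the $t$-positive mixed pieces, replace $c$ by $1-c$, each threshold $\tau$ by $1-\tau$, and $F,G$ by their complements. This exchanges $H$ with $L$. The only other change is that a set whose mean equals the threshold now counts as negative. The argument above applies with this convention, using the intervals $(u_j,u_{j+1}]$.

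**Step 4: gates.** Fix a mixed piece $U$, and put $P=W_t\setminus U$ and $N=W\setminus(W_t\cup U)$. All signs and cuts now refer to $t$. By (1), $P\cup R$ is positive and $N\cup R$ is negative for every $R\subseteq U$.

Call $R\subseteq U$ *encoded* if $P\cup R$ is a trace. By Step 3, both $\varnothing$ and $U$ are encoded. Each of the following operations costs $O(1)$.

*NOT.* Let $R$ be encoded. Split on $\langle P\cup R,L\rangle$. Inside this set, split on $\langle P,\varnothing\rangle$. Outside it, split on $\langle P\cup U,H\cup L\rangle$. The leaves are
$$P\cup Z_+,\qquad R\cup L,\qquad(U\setminus R)\cup H,\qquad N\cup Z_- .$$
By (R2) and $\mathcal D(U)\le b/5$, their signs are $+,-,+,-$. The cut encodes $U\setminus R$.

*AND.* Let $R_1$ and $R_2$ be encoded. If $R_1\setminus R_2$ is empty or negative, use the two traces to split $W$ into
$$N\cup(U\setminus R_1),\qquad R_1\setminus R_2,\qquad P\cup(R_1\cap R_2).$$
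The cut encodes $R_1\cap R_2$. If $R_1\setminus R_2$ is positive, first encode $U\setminus R_1$ and $U\setminus R_2$. Use their traces to split $W$ into
$$P\cup(U\setminus R_1),\qquad R_1\setminus R_2,\qquad N\cup(R_1\cap R_2).$$
The cut encodes $U\setminus(R_1\cap R_2)$, and we apply NOT.

*Inputs.* Let $K$ be a half-space. Use $\langle P,\varnothing\rangle$ and $\langle P\cup U,H\cup L\rangle$ to split off the leaves $P\cup Z_+$ and $N\cup Z_-$. Split the remainder $U\cup H\cup L$ by $K$. On either side $K'$, a further split on $\langle P\cup U,H\rangle$ or $\langle P\cup U,L\rangle$ makes $(U\cup H)\cap K'$ or $(U\cup L)\cap K'$ a leaf.

Some side $K_1$ has $\nu_t(H\cap K_1)\ge b/2$, so we can put $U\cap K_1$ in a positive leaf. Some side $K_2$ has $\nu_t(L\cap K_2)\le-b/2$, so we can put $U\cap K_2$ in a negative leaf. If $K_1\ne K_2$, do both. If $K_1=K_2$, leave the other side as one leaf and give $U\cap K_1$ the opposite sign (either sign if that leaf is empty). The cut encodes $U\cap K$ or $U\setminus K$, and NOT gives the other.

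Following the circuit gate by gate, we encode $U\cap\{g=1\}$ for all mixed pieces $U$ at total cost $O(rs)$. Now extend $\Pi$ by splitting each mixed piece on its encoding set. In the resulting tree, $g$ can be nonconstant only on pieces that are not mixed. Their total minority mass is at most $\gamma\mathcal D(W)$. ∎

### A.3 Proof of Lemma 3

Walk down from $B$, always moving to a child that contains at least half of the given cells still present. If every step left at most two of them behind, at least two would remain on reaching a single point, which is impossible. So some node has at least three of them under each child. Let $Z$ be either side of the half-space that splits this node. We construct a reversal with this $Z$. The two choices give complementary sets $W$.

Choose given cells $M_1,M_2,M_3\subseteq Z$ and $M_4\subseteq W$. By considering the lowest common ancestor of the first three, we can number them so that a half-space $K$ contains $M_2\cup M_3$ and misses $M_1$.

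Let $H_i$ be the part of $M_i$ inside its witness, let $L_i=M_i\setminus H_i$, and put $m=\mu(M_1)$. We have $\nu_{\mu(M_i)}(L_i)=-\nu_{\mu(M_i)}(H_i)$, and the means differ by at most $\rho/4$. Hence
$$\nu_v(H_i)\ge2b-\gamma,\qquad\nu_v(L_i)\le-2b+\gamma\qquad\text{whenever }|v-m|\le\gamma.\tag{3}$$
Also $1-m\ge\nu_m(H_1)\ge4b$ and $m\ge-\nu_m(L_1)\ge4b$. So there are consecutive grid points $u\le m<u'$.

*Case 1: $\mu(M_2)\ge m$.* Put $t=u'$. Take a tree that splits on $Z$ and $K$ and has $M_2$ and $H_3$ among its leaves. Cut it at $u$, and let $Y$ be the union of the $u$-positive leaves in $Z\cap K$. Then $Y\supseteq M_2\cup H_3$, and (3) gives
$$\nu_t(Y)\ge\nu_u(H_3)-\gamma\ge2b-2\gamma>0 .$$
The cell $M_1$ is $t$-negative.

*Case 2: $\mu(M_2)<m$.* Put $t=u$. Use the leaves $M_2$ and $L_3$ instead, cut at $u'$, and let $Y$ be the union of the $u'$-negative leaves in $Z\cap K$. Then $Y\supseteq M_2\cup L_3$ and $\nu_t(Y)\le-2b+2\gamma<0$. The cell $M_1$ is $t$-positive.

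In both cases, take a tree that splits on $Z$ and $K$ and has $Y$ and $M_1$ as leaves. Let $F$ be its cut at $t$. One of $M_1,M_2$, say $M_i$, lies in $Z\setminus F$. The other, say $M_j$, lies in $Z\cap F$. Each of $Z\setminus F$ and $Z\cap F$ is a nonempty union of leaves of one sign, so (R1) holds.

Finally, take a tree that splits on $Z$, splits the side $Z$ on $F$, and has $H_i$, $L_j$, $H_4$ and $L_4$ among its leaves. Let $G$ be its cut at $t$. The sets $H$ and $W\cap G$ are unions of positive leaves that include $H_i$ and $H_4$, respectively. The sets $L$ and $W\setminus G$ are unions of negative leaves that include $L_j$ and $L_4$. Thus (3) gives (R2) and (R3).

Each of the three trees isolates a bounded number of cells, so it needs $O(d)$ leaves. ∎

## Appendix B. Proof of Theorem 1

Set
$$\rho=\frac\delta{4d},\quad k=(2d+2)\Big\lceil\frac4\rho\Big\rceil,\quad\eta=\frac\rho{8k},\quad\zeta=\frac{\rho\eta}{16d},\quad b=\frac{\rho\zeta^2}8,\quad r=\frac{20d}b .$$
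Then $b=\Theta(\delta^7/d^{11})$, so $b\ge10\gamma$ if $C_0$ is large enough. All witnesses below are $\rho$-witnesses.

For a cell $B$ of positive mass, define
$$\kappa(B)=|\operatorname{Cov}(c,g\mid B)|=\frac{|\nu_{\mu(B)}(B\cap\{g=1\})|}{\mathcal D(B)},\qquad\alpha(B)=(2d-\operatorname{depth}(B))\,\rho\ \ge\rho .$$
If $B$ is not a single point, its *parts* are the members of $\mathcal P_\eta(B)$ of positive mass. A part $B'$ is *informative* if $\mathcal D(B')\ge\zeta\mathcal D(B)$ and $\kappa(B')\ge\alpha(B')$. An informative part is not a single point, so its mass is at most $\eta\mathcal D(B)$. Call $B$ *rich* if it has at least $k$ informative parts.

Suppose $B$ is not rich. Its informative parts then have relative mass at most $k\eta=\rho/8$. The parts lighter than $\zeta\mathcal D(B)$ have relative mass at most $2d\zeta/\eta=\rho/8$. Every other part has $\kappa(B')<\alpha(B')\le\alpha(B)-\rho$. Since $\kappa\le1$,
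$$\sum_{B'}\mathcal D(B')\kappa(B')\le\big(\alpha(B)-3\rho/4\big)\,\mathcal D(B).\tag{4}$$

**Case 1: $\mathcal X$ is not rich.** Consider a part $B'$ with mean $m$, and let $a=\Pr[g=1\mid B']$. Then
$$\Pr[g\ne c\mid B']=m(1-a)+a(1-m)-2\operatorname{Cov}(c,g\mid B')\ge\min\{m,1-m\}-2\kappa(B').$$
By (4), the single tree with leaves $\mathcal P_\eta(\mathcal X)$ and majority labels has error at most $\operatorname{err}(g)+2\alpha(\mathcal X)=\operatorname{err}(g)+\delta$. Its size is at most $2d/\eta$.

**Case 2: $\mathcal X$ is rich.** We use one criterion and three observations. Suppose a produced tree partitions a cell $M$ of mean $m$ into leaves $\Lambda$ with
$$\sum_\Lambda\max\{\nu_m(\Lambda),0\}\ge\tfrac34\rho\,\mathcal D(M).\tag{5}$$
Cut this tree at a grid point within $\gamma$ of $m$. The result differs from the union of the $m$-positive leaves only on leaves whose means are within $\gamma$ of $m$. This loses at most $\gamma\mathcal D(M)\le\rho\mathcal D(M)/4$ from the sum in (5). So one cut gives a witness for $M$.

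*(a) An informative part $M$ that is not rich gets a witness at cost $O(d/\eta)$.*

Put $m=\mu(M)$ and $A=\{g=1\}$. Summing over the parts $B'$ of $M$,
$$\nu_m(M\cap A)=\sum_{B'}\nu_{\mu(B')}(B'\cap A)+\sum_{B'}(\mu(B')-m)\,\mathcal D(B'\cap A).$$
The left side has absolute value at least $\alpha(M)\mathcal D(M)$. The absolute value of the first sum is bounded by (4). That of the second is at most $\sum_{B'}\max\{\nu_m(B'),0\}$, because $\sum_{B'}\nu_m(B')=0$. Hence $\mathcal P_\eta(M)$ satisfies (5).

*(b) If a produced tree with at most $4r$ leaves resolves $g$ on $B$, each informative part $M$ of $B$ gets a witness at cost $O(r)$.*

Restrict the tree to $M$ and put $m=\mu(M)$. Choose $A\in\{\{g=1\},\{g=0\}\}$ with $\nu_m(M\cap A)=\kappa(M)\mathcal D(M)$.

If $g$ is constant on a leaf $\Lambda$, then $\nu_m(\Lambda\cap A)\le\max\{\nu_m(\Lambda),0\}$. On any leaf we have both
$$\nu_m(\Lambda\cap A)\le\mathcal D(\Lambda\cap\{c=1\})\quad\text{and}\quad\nu_m(\Lambda\cap A)\le\nu_m(\Lambda)+\mathcal D(\Lambda\cap\{c=0\}).$$
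So the same bound holds on the remaining leaves after adding their minority masses, which total at most $\gamma\mathcal D(B)$. Therefore
$$\sum_\Lambda\max\{\nu_m(\Lambda),0\}\ge\kappa(M)\mathcal D(M)-\gamma\mathcal D(B)\ge(\rho-\gamma/\zeta)\,\mathcal D(M).$$
This gives (5), since $\gamma\le\rho\zeta/4$.

*(c) Suppose $k$ informative parts of $B'$ have witnesses, where $B'$ is either $B$ or an informative part of $B$. Then cuts of cost $O(r^3+rs)$ produce a tree with at most $4r$ leaves that resolves $g$ on $B$.*

These $k$ cells each have mass at least $\zeta^2\mathcal D(B)$. By the pigeonhole principle, $2d+2$ of them have means in an interval of length at most $\rho/4$. Apply Lemma 3 inside $B$ with $\xi=\zeta^2$. Apply Lemma 2 to both reversals, and join the two trees by a split on $Z$.

Now take a maximal chain $\mathcal X=B_0\supset B_1\supset\dots\supset B_J$ in which each $B_{j+1}$ is a rich informative part of $B_j$. Then $J<d$. The cell $B_J$ is rich, and none of its informative parts is rich. So (a) gives witnesses for $k$ of them.

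If $J=0$, observation (c) resolves $g$ on $\mathcal X$. Otherwise (c) resolves $g$ on $B_{J-1}$, and (b) gives witnesses for $k$ informative parts of $B_{J-1}$. Repeating this moves up the chain and resolves $g$ on $\mathcal X$ after $J$ rounds. Including the factor for isolating cells, the total cost is
$$O\big(nd\,(kd/\eta+kr+r^3+rs)\big)=s\cdot\operatorname{poly}(d/\delta).$$

Give the final tree majority labels. On leaves where $g$ is constant, it is at least as accurate as $g$. The other leaves contribute their minority masses, which total at most $\gamma\le\delta$. Lemma 1 turns the construction into a $q$-fitted deep forest of size $s^2\operatorname{poly}(d/\delta)$. ∎

## Appendix C. Proofs for Sections 4.3 and 4.4

Every leaf has the form $C\cap\Phi$, where $C$ is the subcube defined by its coordinate tests and $\Phi$ is the set of inputs passing its feature tests. A subcube with at least two points contains equally many points of each parity, so its mean under $\mathcal D_\pi$ is exactly $\pi$.

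### C.1 Proof of Theorem 2

Let $Q_j$ be the set of inputs on which all trees in the first $j$ layers output $0$, with $Q_0=\mathcal X$. We show by induction that $Q_j$ contains the class $c=0$, and that each leaf of layer $j+1$ removes at most one input from $Q_j$.

Consider a leaf $\Lambda=C\cap\Phi$ of layer $j+1$ that meets $Q_j$. All inputs in $Q_j$ have the same features, so $\Phi\supseteq Q_j$. Hence $\Lambda$ contains every point of $C$ with $c=0$.

If $|C|\ge2$, it follows that $\mu(\Lambda)\le\mu(C)=\pi<1/q\le1/2$. The leaf then outputs $0$, whether or not it is in the last layer. If $|C|=1$, the leaf affects one input, and it outputs $0$ when that input has $c=0$. This completes the induction.

The forest therefore outputs $1$ on at most $S$ inputs. Each of the $2^{n-1}$ inputs with $c=1$ has mass $\pi/2^{n-1}$, which gives the bound. ∎

### C.2 Proof of Theorem 3

We have $\pi\in[1/4,1/2]$, and $\pi$ is the midpoint of the interval of means with output $o=\lfloor(q-1)/2\rfloor$. A hidden leaf $\Lambda$ with any other output therefore satisfies
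$$\mathcal D_\pi(\Lambda)\le2q\,|\nu_\pi(\Lambda)|.\tag{6}$$
For $0\le j<D$, let $A_j$ be the set of inputs on which some tree in the first $j$ layers has output different from $o$. Put $z_j=\mathcal D_\pi(A_j)+\ell2^{-n}$, so that $z_0=\ell2^{-n}$.

Fix a tree in layer $j+1$. Call a leaf *regular* if its feature tests are passed when all earlier outputs equal $o$. Every other leaf lies in $A_j$. A regular leaf $\Lambda$ with subcube $C$ satisfies $C\setminus A_j\subseteq\Lambda\subseteq C$. The paths to two regular leaves separate at a coordinate test, so their subcubes are disjoint.

We have $\nu_\pi(C)=0$ unless $C$ is a single point, in which case $|\nu_\pi(C)|=\pi(1-\pi)2^{1-n}\le2^{-n}$. Thus
$$\sum_{\Lambda\text{ regular}}|\nu_\pi(\Lambda)|\le\mathcal D_\pi(A_j)+\ell2^{-n}=z_j.\tag{7}$$
By (6) and (7), each hidden tree adds mass at most $2qz_j$ to $A_j$. Hence $z_{j+1}\le(1+2qw)z_j$, and
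$$z_{D-1}\le\ell\,(1+2qw)^{D-1}2^{-n}.$$

Let $E$ be the set on which the last tree outputs $1$. Applying (7) to its regular leaves gives $\nu_\pi(E)\le z_{D-1}+\mathcal D_\pi(A_{D-1})\le2z_{D-1}$. The error equals
$$\pi-2\nu_{1/2}(E)\ \ge\ \pi-2\nu_\pi(E)\ \ge\ \tfrac14-4z_{D-1}.$$
Error at most $1/8$ forces $z_{D-1}\ge1/32$, which proves the theorem. ∎
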